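# Exact Weight Recovery for Dual Convexified Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A dual convexified convolutional neural network (DCCNN) reads its weights from the unit eigenspace of a matrix built from the dual solution. The recovery theorem of Bai, Ke and Honorio rests on an unproved measure-zero assertion, and it does not give the singular values of the optimal parameter. We close both gaps for their Gaussian kernel, allowing overlapping and zero-padded patches. For every convex, non-increasing loss that is bounded below, and for almost every data set, the optimal network is unique. One eigendecomposition and one linear system recover all of it from any dual solution, in both binary and multiclass classification. For binary classification with the hinge, squared hinge, logistic or exponential loss, we also prove that almost surely the multiplicity of the eigenvalue one equals the number of filters and the nonzero singular values are distinct. Only the pixels are random in these statements. The kernel matrices they produce form a very thin set, and we reach it through functional transcendence. For the linear kernel, the measure-zero assertion fails on an open set of data.

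## 1 Introduction

Convexified convolutional neural networks [17] turn the training of a convolutional layer into a convex problem. The filters are placed in a reproducing kernel Hilbert space, and a nuclear norm controls the product $A$ of the convolutional and linear weights. With $n$ samples and $p$ patches per sample, a direct implementation factorizes an $np\times np$ kernel matrix.

Bai, Ke and Honorio [3] avoid this factorization by solving the dual problem. From a dual solution they form a $p\times p$ matrix $S$. Their recovery theorem [3, Theorem 2] identifies the eigenvectors of $S$ for the eigenvalue one with the right singular vectors of the optimal $\hat A$. Three problems remain.

- The unit eigenspace contains the row space of $\hat A$, but may be larger. Equality of the two is called *strict complementarity*. The argument in [3] asserts without proof that it fails with probability zero.
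- The eigenspace determines neither the singular values of $\hat A$ nor which of its bases consists of singular vectors. The predictor in [3] replaces every nonzero singular value by one.
- The multiclass matrix in [3, Theorems 4 and 5] omits the blocks that couple different classes.

In this paper we prove a recovery theorem for the entire optimal network, and we prove the measure-zero assertion for the kernel and the four losses named in [3].

The obstacle is the small number of parameters. For $1000$ images with $784$ pixels and $784$ patches each, the kernel matrix has about $3\cdot10^{11}$ entries above its diagonal, but depends on only $784{,}000$ numbers. A property of almost every kernel matrix could therefore fail for every set of images. We show that the entries are nevertheless algebraically independent functions of the pixels. A quantitative form of this fact also handles the logistic and exponential losses, whose optimality conditions are not algebraic.

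**Related works.** Searching for the primal solution in an eigenspace of a dual matrix is an established idea; see Friedlander and Macêdo [9] and Ding et al. [6]. The latter work solves a reduced semidefinite program and assumes strict complementarity. Jawanpuria and Mishra [11] factor trace-norm solutions through dual variables. Our Lemma 1 belongs to this circle of ideas and is not new. Uniqueness for a given nuclear norm problem is studied in [8, 10].

Strict complementarity is generic for semidefinite programs [1] and for semialgebraic composite problems [7]. Those theorems vary the problem matrices, or add arbitrary linear and constraint perturbations. They do not cover a fixed loss and regularizer with only the pixels varying. We take the transversality viewpoint from [1, 15]. Tibshirani's almost sure uniqueness theorem for the lasso [16] is an analogue of Theorem 1, but it gives a density to the whole design matrix.

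Our transcendence input is Ax's theorem [2]. Counting transcendence degrees against rational linear relations is standard in the theory of exponential fields [12]. Marcotte and Bruna [13] use Ax's theorem for a different learning problem, interpolation by attention networks.

**Summary of our contribution.** For the Gaussian kernel and almost every data set, we prove the following.

- The optimal parameter is unique and is recovered by linear algebra, for every admissible convex loss (Theorem 1).
- For a class of losses containing all semialgebraic losses and the logistic and exponential losses, strict complementarity holds and the nonzero singular values are distinct (Theorem 2). The scores used in [3] are then not proportional to the optimal scores whenever there are two or more filters.
- Exact recovery extends to any number of classes (Theorem 3).

Section 4 shows that two filters occur on an open set of data, and that some restriction on the kernel is necessary.

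## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|_*$ and $\|\cdot\|_2$ for the nuclear and spectral norms, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The space of symmetric $s\times s$ matrices is $\mathbb S^s$, and $\operatorname{sym}B=(B+B^\top)/2$. For a field $E$ and a family $g$ of elements of a larger field, $\operatorname{td}(g/E)$ is the transcendence degree of $E(g)$ over $E$.

### 2.2 Patches and the Kernel

An input $x\in\mathbb R^{d_0}$ has patches $z_a(x)=P_ax\in\mathbb R^{d_1}$ for $a\in[p]$. The following is assumed throughout.

**Assumption 1.** We have $p\ge2$, every $P_a$ has rank at least two, the matrices $P_a^\top P_a$ are pairwise non-proportional, and $\operatorname{sym}(P_a^\top P_b)\neq0$ for all $a,b$.

Sliding windows satisfy this when they cover distinct sets of at least two pixels and their centers lie in the image. Overlap, stride and zero padding are allowed. The MNIST layout of [3], with width 5, stride 1 and padding 2, is an example.

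As in [3], we use the Gaussian kernel on normalized patches, with a fixed $\gamma>0$:
$$\mathcal K(z,z')=\langle\phi(z),\phi(z')\rangle_{\mathcal H}=\exp\Big(-\gamma\Big\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\Big\|^2\Big).$$
Put $\Phi(x)=[\phi(z_1(x)),\dots,\phi(z_p(x))]$ and $K(x,x')=\Phi(x)^\top\Phi(x')$.

A data set is a point $X=(x_1,\dots,x_n)$ of the open, full-measure set $\Omega\subset\mathbb R^{nd_0}$ on which all patches are nonzero. Its kernel matrix $G=G(X)$ has blocks $K(x_i,x_j)$ and is indexed by pairs $u=(i,a)$. It has unit diagonal and positive entries. We identify it with its $N=\binom{np}2$ entries above the diagonal.

"Almost every" refers to Lebesgue measure on $\Omega$. There are finitely many labelings, so our conclusions hold with probability one whenever $X$ has a density, however the labels depend on $X$.

### 2.3 Convexified Networks

Fix $c>0$ and an *admissible* loss, meaning a function $\ell:\mathbb R\to\mathbb R$ that is convex, non-increasing and bounded below. For labels $y_i\in\{\pm1\}$, the primal problem is
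$$\min_{A:\,\mathbb R^p\to\mathcal H}\ \|A\|_*+c\sum_{i=1}^n\ell(\xi_i),\qquad \xi_i=y_i\langle\Phi(x_i),A\rangle. \tag{1}$$
In a compact singular value decomposition $\hat A=\hat U_1\hat D_1\hat V_1^\top$ of a solution, $\hat U_1$ is the convolutional weight and $\hat V_1$ is the linear weight. The number of filters is $r=\operatorname{rank}\hat A$.

## 3 Main Results

Each theorem is followed by a sketch. Complete proofs are in Appendices A and B.

### 3.1 Dual Optimization Problem

Define
$$T(\alpha)=\sum_i\alpha_iy_i\Phi(x_i),\qquad S(\alpha)=T(\alpha)^\top T(\alpha)=\sum_{i,j}\alpha_i\alpha_jy_iy_jK(x_i,x_j).$$
By [3, Theorem 1], the dual of (1) is
$$\max_{\alpha\ge0}\ -c\sum_i\ell^*(-\alpha_i/c)\quad\text{subject to}\quad\lambda_{\max}(S(\alpha))\le1. \tag{2}$$

Projecting the columns of $A$ onto the span of the training features preserves the margins and does not increase $\|A\|_*$. On this finite-dimensional space the objective is finite and coercive. Fenchel duality therefore shows that both problems have solutions and that their values agree. Every pair of solutions satisfies
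$$T(\hat\alpha)\in\partial\|\hat A\|_*,\qquad-\hat\alpha_i/c\in\partial\ell(\hat\xi_i)\quad(i\in[n]). \tag{3}$$

Given $\alpha$, let the columns of $V\in\mathbb R^{p\times s}$ be an orthonormal basis of $\ker(\mathbf I-S(\alpha))$, and set
$$C_i=\frac12V^\top\frac{\partial S}{\partial\alpha_i}V=y_i\sum_j\alpha_jy_j\operatorname{sym}\big(V^\top K(x_i,x_j)V\big)\in\mathbb S^s. \tag{4}$$

**Lemma 1.** *If $T(\alpha)\in\partial\|A\|_*$, then $A=T(\alpha)VMV^\top$ for some positive semidefinite $M\in\mathbb S^s$. The columns of $T(\alpha)V$ are orthonormal, and the margins of $A$ are $\xi_i=\langle C_i,M\rangle$.*

Recovery thus amounts to finding $M$. The next lemma is the only place where the dependence of $G$ on the pixels is examined. Transcendence degrees are taken in the fraction field of the real-analytic functions on $U$.

**Lemma 2.** *Let $U\subset\Omega$ be an open ball, and let $t_1,\dots,t_k$ be real-analytic functions on $U$, where $k\ge0$. Then*
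$$\operatorname{td}\big(G/\mathbb R(t_1,e^{t_1},\dots,t_k,e^{t_k})\big)\ge N-k.$$
*In particular, if $\Pi$ is a nonzero polynomial in $N$ variables, then $\Pi(G(X))\ne0$ for almost every $X$.*

The case $k=0$ leads to a nondegeneracy statement that is uniform in $\alpha$. Uniformity is needed because the dual solution depends on the data.

**Lemma 3.** *Fix $J\subset[n]$ and real numbers $\bar\alpha_i$ for $i\notin J$. For almost every $X$ the following holds. For every $\alpha\in\mathbb R^n$ that agrees with $\bar\alpha$ outside $J$, the matrices $C_i$, $i\in J$, span $\mathbb S^s$.*

### 3.2 Recovering the Parameters

A dual variable determines its margin unless it corresponds to an affine piece of the loss. Define the countable set
$$\mathcal F=\{0\}\cup\{-c\sigma:\ \ell\text{ is affine with slope }\sigma\text{ on an interval of positive length}\}.$$
For a dual solution $\hat\alpha$, let $J=\{i:\hat\alpha_i\notin\mathcal F\}$. For $i\in J$ there is exactly one $\tau_i$ with $-\hat\alpha_i/c\in\partial\ell(\tau_i)$. It exists by (3), and $\ell$ would be affine between two such points.

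| Loss | $\ell(\xi)$ | $i\in J$ when | $\tau_i$ |
|---|---|---|---|
| Hinge | $\max(0,1-\xi)$ | $0<\hat\alpha_i<c$ | $1$ |
| Squared hinge | $\max(0,1-\xi)^2$ | $\hat\alpha_i>0$ | $1-\hat\alpha_i/(2c)$ |
| Logistic | $\log(1+e^{-\xi})$ | always | $\log(c/\hat\alpha_i-1)$ |
| Exponential | $e^{-\xi}$ | always | $\log(c/\hat\alpha_i)$ |

> **Algorithm 1: Exact recovery**
>
> **Input:** the data, the kernel, and a solution $\hat\alpha$ of (2).
>
> 1. Compute an orthonormal basis $V\in\mathbb R^{p\times s}$ of $\ker(\mathbf I-S(\hat\alpha))$. If $s=0$, return the zero network.
> 2. Solve the linear equations $\langle C_i,\hat M\rangle=\tau_i$, $i\in J$, for $\hat M\in\mathbb S^s$.
> 3. Compute a compact eigendecomposition $\hat M=Q\hat D_1Q^\top$, and set $\hat V_1=VQ$.
>
> **Output:** the linear weight $\hat V_1$, the singular values $\hat D_1$, and the convolution output $O(x)=\sum_j\hat\alpha_jy_jK(x,x_j)\hat V_1$.

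#### 3.2.1 Recovering the Weights

**Theorem 1.** *Let $\ell$ be any admissible loss. For almost every $X$, problem (1) has a unique solution $\hat A$, and every dual solution $\hat\alpha$ has the following properties.*

1. *The system in Step 2 has exactly one solution $\hat M$. It is positive semidefinite, and $\hat A=T(\hat\alpha)V\hat MV^\top$.*
2. *With $\hat U_1=T(\hat\alpha)\hat V_1$, the product $\hat U_1\hat D_1\hat V_1^\top$ is a compact singular value decomposition of $\hat A$. For every input $x$ with nonzero patches,*
$$\Phi(x)^\top\hat U_1=O(x),\qquad\langle\Phi(x),\hat A\rangle=\operatorname{Tr}\big(O(x)\hat D_1\hat V_1^\top\big).$$
3. *We have $r\le s$ and $s(s+1)/2\le|J|$.*

*Proof Sketch:* There are countably many choices of $J$ and of the values of $\hat\alpha$ outside $J$, so Lemma 3 applies to all of them at once. Every primal solution gives a solution of Step 2 by Lemma 1, and the spanning property allows only one. ∎

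**Remark 1.** Step 2 has at most $\min(n,p^2)$ unknowns. Forming and solving its normal equations takes $O(n^2p^2)$ operations and kernel evaluations, the same order as forming $S(\hat\alpha)$. The matrix $G$ is never stored. Part 3 has the form of Pataki's rank bound [14], but it also bounds the dual multiplicity $s$. For the hinge loss, $J$ contains only samples lying exactly on the margin.

#### 3.2.2 Recovering the Number of Filters

Call $\ell$ *exp-algebraic* if finitely many points cut $\mathbb R$ into open intervals on each of which $\ell$ is real-analytic and satisfies
$$P\big(\xi,e^{\kappa\xi},\ell'(\xi)\big)=0$$
for some $\kappa\neq0$ and some nonzero real polynomial $P$. Both may depend on the interval. Every semialgebraic loss qualifies. So do the logistic loss, with $(1+e^\xi)\ell'+1=0$, and the exponential loss, with $e^\xi\ell'+1=0$.

**Theorem 2.** *Let $\ell$ be admissible, exp-algebraic and differentiable at $0$. For almost every $X$ and every dual solution $\hat\alpha$,*
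$$\ker(\mathbf I-S(\hat\alpha))=\operatorname{range}(\hat A^\top),$$
*and the nonzero singular values of $\hat A$ are distinct. Thus $s=r$, and Algorithm 1 determines the columns of $\hat V_1$ and $\hat U_1$ up to order and sign. Without differentiability at $0$, the same holds for almost every $X$ at which $\hat A\ne0$.*

*Proof Sketch:* Suppose $\hat M$ has a zero or repeated eigenvalue on a set of data that is not null. Then the optimality equations, with this extra relation, have an analytic solution on a ball. If there are $k$ support vectors, their dual variables and margins are algebraic over $k$ pairs $(t_i,e^{t_i})$. The optimality equations are linear in $G$. Counting their rank leaves $G$ with transcendence degree at most $N-k-1$ over these pairs, contradicting Lemma 2. ∎

**Remark 2.** The predictor of [3] uses the identity in place of $\hat M$, so its training margins are $\langle C_i,\mathbf I\rangle$. Since the $C_i$ span $\mathbb S^s$, these are proportional to the optimal margins only if $\hat M$ is a multiple of $\mathbf I$. By Theorem 2, this happens for almost no data set with $r\ge2$.

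### 3.3 Extension to Multiclass Classification

Let $y_i\in[m]$, $A=[A_1,\dots,A_m]$ and $f_k(x)=\langle\Phi(x),A_k\rangle$. The multiclass problem of [3] is
$$\min_A\ \|A\|_*+c\sum_i\sum_{k\ne y_i}\ell\big(f_{y_i}(x_i)-f_k(x_i)\big). \tag{5}$$
There is one dual variable $\alpha_{k,i}$ for each $i$ and each $k\neq y_i$. Put $b_i=\sum_{k\ne y_i}\alpha_{k,i}(e_{y_i}-e_k)\in\mathbb R^m$ and
$$T(\alpha)=\sum_ib_i^\top\otimes\Phi(x_i),\qquad S(\alpha)=T(\alpha)^\top T(\alpha)=\sum_{i,j}b_ib_j^\top\otimes K(x_i,x_j). \tag{6}$$
The dual maximizes $-c\sum_i\sum_{k\ne y_i}\ell^*(-\alpha_{k,i}/c)$ over $\alpha\geq0$ with $\lambda_{\max}(S(\alpha))\le1$.

The matrix in [3, Theorem 4] is only the block diagonal of (6). The other blocks matter: for $m=2$ they double the largest eigenvalue.

**Theorem 3.** *Theorem 1 holds for problem (5), with $T$ and $S$ given by (6), with $J$ and $\tau$ indexed by pairs $(k,i)$, and with*
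$$C_{k,i}=\sum_j\operatorname{sym}\Big(V^\top\big((e_{y_i}-e_k)b_j^\top\otimes K(x_i,x_j)\big)V\Big).$$
*The convolution output is $O(x)=\sum_j(b_j^\top\otimes K(x,x_j))\hat V_1$. The optimal scores are $f_k(x)=\operatorname{Tr}(O(x)\hat D_1\hat V_{1,k}^\top)$, where $\hat V_{1,k}$ is the $k$-th block of $p$ rows of $\hat V_1$.*

*Proof Sketch:* We prove Lemma 3 for a family of matrices $S(\alpha)$ that includes (6). The remaining argument is unchanged. ∎

## 4 Examples

Both examples use the hinge loss and satisfy Assumption 1. They rely on the following observation.

Suppose $A_0$ has all margins equal to $2$ on a data set $X^0$. Put $\rho=\|A_0\|_*$ and $c=2\rho$. Consider the open set of $X$ with $\|\Phi(x_i)-\Phi(x_i^0)\|_2<1/(2\rho)$ for all $i$. There $A_0$ has zero loss, so the optimal value is at most $\rho$. Hence every solution for $X$ has nuclear norm at most $\rho$ and margins at least $1/2$ on $X$. It therefore has positive margins on $X^0$ too.

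**Proposition 1.** *For the Gaussian kernel with any $\gamma>0$, there is an instance with $r=2$ on a nonempty open set of data. The situation in Remark 2 therefore occurs with positive measure.*

*Proof.* Split $x\in\mathbb R^4$ into two patches in $\mathbb R^2$, and take distinct unit vectors $u,u',v,v',w$. Let $X^0$ consist of

- the positive samples $(u,w),(w,u),(v,w),(w,v')$;
- the negative samples $(u',w),(w,u'),(v',w),(w,v)$.

A predictor has the form $g_1(z_1)+g_2(z_2)$ with $g_1,g_2\in\mathcal H$. The Gaussian kernel interpolates arbitrary values at distinct points. Taking $g_1(w)=g_2(w)=0$, we can make all margins equal to $2$.

If the rank is at most one, then $g_a=\theta_ag$. Positive margins on the four samples containing $u$ or $u'$ force $\theta_1\theta_2>0$. The other four force $\theta_1\theta_2<0$. By the observation, every solution near $X^0$ has rank two. ∎

**Proposition 2.** *For the linear kernel $\phi(z)=z$, there is an instance in which (1) has solutions of both rank one and rank two on a nonempty open set of data. For the rank-one solutions, the conclusion of [3, Theorem 2] is false.*

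*Proof.* Take $x\in\mathbb R^3$ with its two sliding windows of width two, so that $\Phi(x)$ is a symmetric $2\times2$ matrix. Let $x_1^0=(2,0,1)$, $x_2^0=(1,0,2)$, $y=(1,-1)$ and $A_0=\operatorname{diag}(2,-2)$.

Near $X^0$, both $\Phi(x_i)$ are positive definite, and any solution $\hat A$ has positive margins. The matrix $\operatorname{sym}\hat A$ has the same margins and no larger nuclear norm, so it is also optimal. It is indefinite because the labels differ. Write it as $\sigma_1uu^\top-\sigma_2vv^\top$, with $\sigma_1,\sigma_2>0$ and $u,v$ orthonormal.

The rank-one matrix $(\sqrt{\sigma_1}u+\sqrt{\sigma_2}v)(\sqrt{\sigma_1}u-\sqrt{\sigma_2}v)^\top$ has the same symmetric part and the same nuclear norm $\sigma_1+\sigma_2$, so it is optimal too. Lemma 1 holds for any kernel. Applied to the rank-two solution, it gives $s=2$ for every dual solution. ∎

## 5 Conclusion

For almost all data, the dual solution of a Gaussian DCCNN determines the whole optimal network through a small linear system. For the standard binary losses, the unit eigenvalues also count its filters.

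These results concern one convolutional layer and an exact dual solution, and they give no bound on the eigenvalue gap or on the conditioning of Step 2. We have not proved Theorem 2 for arbitrary convex losses or for several classes. Exact recovery in those cases does not depend on it.

## Appendix A. Detailed Proofs for Binary Classification

We use the following published results.

- **Ax's theorem** [2, Theorem 3]. Let $f_1,\dots,f_h$ be real-analytic on a ball and linearly independent over $\mathbb Q$ modulo constants. Then $\operatorname{td}(f,e^f/\mathbb R)\ge h+\varrho$, where $\varrho$ is the generic rank of the Jacobian of $f$.
- **Semialgebraic sets** [5, Chapter 2]. Projections of semialgebraic sets are semialgebraic. A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial.
- **Analytic sets** [4, Section 2]. The common zero set of finitely many real-analytic functions on an open set is a countable union of analytic submanifolds.
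- **Parametric transversality**, a consequence of Sard's theorem. If a smooth map $F(w,g)$ is transverse to a submanifold, then so is $F(\cdot,g)$ for almost every $g$.

### A.1 Proof of Lemma 1

Write $T=T(\alpha)$. The inclusion means that $\|T\|_2\le1$ and $\langle T,A\rangle=\|A\|_*$. For a compact singular value decomposition $A=\sum_l\sigma_lu_lv_l^\top$, this gives $\sum_l\sigma_l\langle u_l,Tv_l\rangle=\sum_l\sigma_l$. Hence $Tv_l=u_l$ for every $l$.

It follows that $v_l^\top(\mathbf I-S)v_l=0$. Since $\mathbf I-S\succeq0$, each $v_l$ lies in the range of $V$. Then $M=V^\top(\sum_l\sigma_lv_lv_l^\top)V$ satisfies $A=TVMV^\top$. Moreover, $(TV)^\top TV=V^\top SV=\mathbf I$ and
$$\xi_i=y_i\operatorname{Tr}\big(V^\top\Phi(x_i)^\top TVM\big)=\langle C_i,M\rangle.\qquad∎$$

### A.2 Proof of Lemma 2

**Step 1: the exponents are linearly independent.** For $u=(i,a)$ put $z_u=P_ax_i$ and $\nu_u=\|z_u\|^2\in\mathbb R[X]$. For $u\ne v$ we have $G_{uv}=e^{q_{uv}}$, where
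$$q_{uv}=-2\gamma+2\gamma\,\frac{\langle z_u,z_v\rangle}{\nu_u\nu_v}\sqrt{\nu_u}\sqrt{\nu_v}. \tag{7}$$
These functions are analytic on $U$ and algebraic over $\mathbb R(X)$.

Each $\nu_u$ is irreducible. Indeed, its zero set has codimension at least two, whereas a product of real linear forms vanishes on a hyperplane. By Assumption 1, no two of the $\nu_u$ are proportional. Unique factorization shows that no nonempty product of distinct $\nu_u$ is a square in $\mathbb R(X)$.

By Kummer theory, the $2^{np}$ products of distinct $\sqrt{\nu_u}$, including the empty product, are therefore linearly independent over $\mathbb R(X)$. The polynomials $\langle z_u,z_v\rangle$ are nonzero by Assumption 1. Thus (7) shows that the $N$ functions $q_{uv}$ are linearly independent modulo constants.

**Step 2: a relative form of Ax's theorem.** Under the hypotheses of Ax's theorem on $U$, we claim that
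$$\operatorname{td}\big(f,e^f/\mathbb R(X)\big)\ge h. \tag{8}$$
Choose $nd_0-\varrho$ coordinates of $X$ whose gradients complete those of the $f_j$ to a family of generic rank $nd_0$. If a function is algebraic over a field generated by other functions, its gradient lies in the span of their gradients. Since $\nabla e^{f_j}=e^{f_j}\nabla f_j$, the chosen coordinates are algebraically independent over $\mathbb R(f,e^f)$. Hence $\operatorname{td}(X,f,e^f/\mathbb R)\ge h+nd_0$, which is (8).

**Step 3: counting.** Reorder the $t_j$ so that $t_1,\dots,t_g$ is a maximal subfamily for which $(q,t_1,\dots,t_g)$ is $\mathbb Q$-linearly independent modulo constants. Apply (8) to this family. Since $q$ is algebraic over $\mathbb R(X)$,
$$\operatorname{td}\big(G,t,e^t/\mathbb R(X)\big)\ge N+g.$$
By maximality, each $t_j$ with $j>g$ is a constant plus a rational combination of the $q_{uv}$ and $t_1,\dots,t_g$. It is therefore algebraic over $\mathbb R(X,t_1,\dots,t_g)$, and so
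$$\operatorname{td}\big(t,e^t/\mathbb R(X)\big)\le g+k.$$
Subtraction gives $\operatorname{td}(G/\mathbb R(X,t,e^t))\ge N-k$. The bound persists over the smaller field $\mathbb R(t,e^t)$.

For $k=0$, this says that the analytic function $\Pi(G(X))$ does not vanish identically on any ball in $\Omega$. Its zero set is therefore null. ∎

### A.3 Proof of Lemma 3

We prove a more general statement. Let $\alpha$ have any finite index set, let $B=B(\alpha)\in\mathbb R^{n\times m}$ depend linearly on $\alpha$, and put
$$\mathcal B=B\otimes\mathbf I_p,\qquad S(\alpha,G)=\mathcal B^\top G\mathcal B,\qquad C_\iota=\tfrac12V^\top(\partial S/\partial\alpha_\iota)V. \tag{9}$$
The binary case is $m=1$ and $B=(\alpha_iy_i)_i$. Fix the coordinates of $\alpha$ outside $J$. For now, let $G$ range over the set $\mathcal G\cong(0,\infty)^N$ of all symmetric matrices with unit diagonal and positive entries.

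The matrices in $\mathbb S^{mp}$ of a given rank form a submanifold. Its normal space at $Z$ is $\{Y\in\mathbb S^{mp}:ZY=0\}$.

**Step 1: the map $(\alpha_J,G)\mapsto\mathbf I-S(\alpha,G)$ is transverse to each of these submanifolds.** Otherwise, at some point there is a symmetric $Y\ne0$ with $SY=Y$ that is orthogonal to all derivatives of $S$ with respect to $G$. This orthogonality says that $\Delta=\mathcal BY\mathcal B^\top$ is diagonal. Also $\Delta\neq0$, because
$$\mathcal B^\top G\Delta G\mathcal B=SYS=Y.$$
A nonzero column of $\Delta$ now gives an index $(i,a)$ and a vector $v\in\operatorname{range}Y$ with $\mathcal Bv=e_{(i,a)}$. Hence
$$v=Sv=\mathcal B^\top Ge_{(i,a)}.$$

For $b\in[p]$ write $v^b=(v_{(k,b)})_{k\in[m]}$. Choose $b\ne a$, and put $g=(G_{(j,b),(i,a)})_{j\in[n]}$. The two identities for $v$ give
$$Bv^a=e_i,\qquad Bv^b=0,\qquad v^b=B^\top g.$$
Thus $\|v^b\|^2=g^\top Bv^b=0$, and then
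$$G_{(i,b),(i,a)}=g^\top Bv^a=\langle v^b,v^a\rangle=0.$$
This contradicts the positivity of the entries of $G$.

**Step 2: passing to the data.** Let $\mathcal E$ be the set of $G\in\mathcal G$ for which there are $\alpha_J$ and a symmetric $Y\neq0$ with
$$SY=Y,\qquad\langle Y,\partial S/\partial\alpha_\iota\rangle=0\quad(\iota\in J).$$
These are the $G$ for which $\alpha_J\mapsto\mathbf I-S(\alpha,G)$ fails to be transverse to one of the finitely many submanifolds. By Step 1 and parametric transversality, $\mathcal E$ is null. It is also semialgebraic, so it lies in the zero set of a nonzero polynomial. Lemma 2 gives $G(X)\notin\mathcal E$ for almost every $X$.

If a nonzero $H\in\mathbb S^s$ were orthogonal to all $C_\iota$ with $\iota\in J$, then $Y=VHV^\top$ would show that $G(X)\in\mathcal E$. So these matrices span $\mathbb S^s$. The argument includes $J=\varnothing$, where the conclusion is $s=0$. ∎

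### A.4 Proof of Theorem 1

Remove the exceptional sets of Lemma 3 for all $J\subset[n]$ and all $\bar\alpha\in\mathcal F^{[n]\setminus J}$. This is a countable union of null sets. Fix any remaining $X$ and any dual solution $\hat\alpha$. The matrices $C_i$, $i\in J$, span $\mathbb S^s$, so $s(s+1)/2\le|J|$.

Let $A$ be any primal solution. By (3) and Lemma 1, $A=T(\hat\alpha)VMV^\top$ with $M\succeq0$, and $\langle C_i,M\rangle=\tau_i$ for $i\in J$. The system in Step 2 of the algorithm is therefore solvable. By the spanning property it has only one solution $\hat M$. The system does not depend on $A$, so the primal solution is unique, and its rank is at most $s$. This proves parts 1 and 3.

Both $VQ$ and $T(\hat\alpha)VQ$ have orthonormal columns, and $\hat D_1$ has positive diagonal. They therefore give a compact singular value decomposition of $\hat A$. The formulas in part 2 follow from $\Phi(x)^\top T(\hat\alpha)=\sum_j\hat\alpha_jy_jK(x,x_j)$. ∎

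### A.5 Proof of Theorem 2

We work outside the exceptional set of Theorem 1.

Suppose $\hat A=0$ and $\ell$ is differentiable at $0$. Then (3) gives $\hat\alpha_i=-c\ell'(0)$ for all $i$. Lemma 3, applied to this fixed vector with $J=\varnothing$, shows that $s=0$ for almost every such $X$.

It remains to consider $\hat A\ne0$. Call $X$ *bad* if $\hat A\neq0$ and, for some dual solution, $\hat M$ has a zero or a repeated eigenvalue. By Theorem 1 it suffices to show that the bad set is null. Suppose it is not.

**Step 1: equations at a bad point.** Since $\hat M\ne0$, a bad point has $s\ge2$. Let $I$ be the support of $\hat\alpha$ and let $k=|I|$. As $J\subset I$, Theorem 1 gives $k\ge3$.

Choose $V$ so that $\hat M=D=\operatorname{diag}(\delta_1,\dots,\delta_s)$. After reordering, $L(\delta)=0$, where $L(\delta)$ is either $\delta_s$ or $\delta_1-\delta_2$. Dropping hats, we have $\operatorname{Tr}D>0$, $\alpha_i\ne0$ for $i\in I$, and
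$$V^\top V=\mathbf I,\qquad L(\delta)=0, \tag{10}$$
$$\sum_{i,j\in I}\alpha_i\alpha_jy_iy_jK(x_i,x_j)V=V, \tag{11}$$
$$\sum_{j\in I}\alpha_i\alpha_jy_iy_j\operatorname{Tr}\big(K(x_i,x_j)VDV^\top\big)=\alpha_i\xi_i\qquad(i\in I). \tag{12}$$

By (3), each pair $(\xi_i,\alpha_i)$ lies on one of finitely many analytic curves, each parametrized by an open interval:

- $t\mapsto(t/\kappa,\,-c\ell'(t/\kappa))$, for an interval in the definition of an exp-algebraic loss;
- $t\mapsto(\xi^0,t)$, for one of the cut points $\xi^0$.

Write $t_i$ for the parameter of the $i$-th pair.

**Step 2: an analytic solution on a ball.** There are finitely many choices of $I$, $s$, $L$ and the curves. Fix a choice that occurs on a set of $X$ that is not null.

Equations (10)–(12) define an analytic set in the variables $(X,t,V,\delta)$, inside the open set where $\operatorname{Tr}D>0$ and $\alpha_i\neq0$ for $i\in I$. It is a countable union of analytic submanifolds. One of them has a projection to $\Omega$ that is not null. By Sard's theorem, that projection is a submersion at some point, and so it has a local analytic section.

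We thus obtain analytic functions $t,\alpha,\xi,V,\delta$ on a ball $U\subset\Omega$ that satisfy (10)–(12), with $\operatorname{Tr}D>0$ and $\alpha_i\ne0$ for $i\in I$. Define
$$E_0=\mathbb R(t_i,e^{t_i}:i\in I),\qquad E_1=E_0(\alpha_i,\xi_i:i\in I),\qquad E_2=E_1(V,\delta).$$

**Step 3: the transcendence degree of $E_2$.** The extension $E_1/E_0$ is algebraic. This is clear for a cut point, and also when $t_i$ is constant. In the remaining case, $t_i$ and $e^{t_i}$ are algebraically independent. Then $P(t_i/\kappa,e^{t_i},\cdot)$ is a nonzero polynomial over $E_0$ with root $-\alpha_i/c$.

The matrices with $V^\top V=\mathbf I$ form a real algebraic set of dimension $ps-s(s+1)/2$. This bounds the transcendence degree of the entries of $V$.

Summing (12) and using (11) gives $\sum_l\delta_l=\sum_{i\in I}\alpha_i\xi_i\in E_1$. Because $s\ge2$, this linear equation for $\delta$ is independent of $L(\delta)=0$. So $\delta$ contributes at most $s-2$. With $\mu=ps-s(s-1)/2$, we obtain
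$$\operatorname{td}(E_2/E_0)\le ps-\frac{s(s+1)}2+s-2=\mu-2. \tag{13}$$

**Step 4: the rank of the equations.** Equations (11) and (12) are affine equations in the $N$ entries of $G$, with coefficients in $E_2$. We claim that their linear part has rank at least $\mu+k-1$. It suffices to check this at one point of $U$, since a minor that is nonzero there is a nonzero element of $E_2$.

For distinct $i,j\in I$, choose $H_{ij}=H_{ji}\in\mathbb S^p$, and add $H_{ij}/(\alpha_i\alpha_jy_iy_j)$ to block $(i,j)$ of $G$. This preserves symmetry and the diagonal. The left sides of (11) and (12) change by
$$\Big(\sum_{i\ne j}H_{ij}\Big)V\qquad\text{and}\qquad\Big(\sum_{j\ne i}\operatorname{Tr}(H_{ij}VDV^\top)\Big)_{i\in I}.$$
The first component ranges over $\{HV:H\in\mathbb S^p\}$, which has dimension $\binom{p+1}2-\binom{p-s+1}2=\mu$.

Now take $H_{ij}=h_{ij}\mathbf I$. Since $k\ge3$, the vectors $e_i+e_j$ with $i\ne j$ span $\mathbb R^I$. The row sums $\eta_i=\sum_{j\ne i}h_{ij}$ can therefore be prescribed freely. When $\sum_i\eta_i=0$, the first component vanishes and the second equals $(\operatorname{Tr}D)\eta$. This gives $k-1$ further dimensions and proves the claim. Consequently,
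$$\operatorname{td}(G/E_2)\le N-(\mu+k-1). \tag{14}$$

Adding (13) and (14) gives $\operatorname{td}(G/E_0)\le N-k-1$, whereas Lemma 2 gives $\operatorname{td}(G/E_0)\ge N-k$. This contradiction shows that the bad set is null. ∎

## Appendix B. Detailed Proofs for Multiclass Classification

### B.1 Proof of Theorem 3

Put $\Psi_{k,i}=(e_{y_i}-e_k)^\top\otimes\Phi(x_i)$. The margins in (5) are $\langle\Psi_{k,i},A\rangle$, and $T(\alpha)=\sum_i\sum_{k\neq y_i}\alpha_{k,i}\Psi_{k,i}$. Thus (5) is (1) with the operators $\Psi_{k,i}$ in place of $y_i\Phi(x_i)$.

As in Section 3.1, Fenchel duality gives the stated dual, the existence of solutions, and the conditions (3). The proof of Lemma 1 applies unchanged, with
$$\operatorname{sym}\big(V^\top\Psi_{k,i}^\top T(\alpha)V\big)=\frac12V^\top\frac{\partial S}{\partial\alpha_{k,i}}V=C_{k,i}.$$

Let $B(\alpha)$ have rows $b_i^\top$. Then (6) has the form (9), so Appendix A.3 supplies the spanning property. The argument of Appendix A.4 gives uniqueness, the formula $\hat A=T(\hat\alpha)V\hat MV^\top$, the singular value decomposition, and the bounds on $r$ and $s$.

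Finally, $\Phi(x)^\top T(\hat\alpha)=\sum_jb_j^\top\otimes K(x,x_j)$ and $\hat A_k=\hat U_1\hat D_1\hat V_{1,k}^\top$. These identities give the convolution output and the scores. ∎
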